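# EXACT WORST-CASE RITZ VALUES FOR RESTARTED KRYLOV SUBSPACE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Krylov subspace iterations approximate the smallest eigenvalue of a pair of symmetric positive definite matrices. Zhou and Neymeyr [Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446] found the best constant convergence factor of one step in the first eigenvalue interval and, for three-dimensional subspaces, in the other intervals. Their bounds become equalities only in the limit in which the Rayleigh quotient tends to an eigenvalue. Assuming exact solves and exact arithmetic, we determine the worst possible Ritz value after one step for each prescribed Rayleigh quotient. The result covers all subspace dimensions and all eigenvalue intervals that are not necessarily left in one step. It yields a closed-form estimate that uses the same three eigenvalues as Knyazev's Chebyshev estimate and is strictly stronger. If the Chebyshev value $T$ exceeds 3, the gain is unbounded over the interval, and the estimate is optimal for these data up to the factor $((T+1)/(T-3))^2$. We also construct, for each initial Rayleigh quotient in these intervals, an iteration that follows the a priori multi-step bound with an explicitly bounded delay.

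**Key words.** restarted Lanczos method, Rayleigh quotient, Ritz value, worst-case convergence, weighted Chebyshev approximation.

**AMS subject classifications.** 65F15, 41A50, 65N25

## 1. Introduction

The smallest eigenvalue of a pair of symmetric positive definite matrices $A,M\in\mathbb R^{n\times n}$ is the minimum of the Rayleigh quotient
$$\rho(x)=(x,Ax)/(x,Mx).$$
If linear systems in $A$ can be solved, this minimum can be approached by the iteration
$$x^{(\ell+1)}\leftarrow \mathrm{RR}_{\min}\big(\operatorname{span}\{x^{(\ell)},A^{-1}Mx^{(\ell)},\dots,(A^{-1}M)^{k-1}x^{(\ell)}\}\big),\qquad k\ge2,\tag{1.1}$$
where $\mathrm{RR}_{\min}$ selects a minimizer of $\rho$ in the subspace. This is the restarted Lanczos method for $A^{-1}M$, and also the restarted generalized Davidson method with the preconditioner $A^{-1}$. We ask how large $\rho(x^{(1)}),\rho(x^{(2)}),\dots$ can be when $\rho(x^{(0)})$ is given.

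### 1.1. Constant and level-dependent estimates

Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues, and put $\Delta_{i,j}(\rho)=(\rho-\lambda_i)/(\lambda_j-\rho)$. Let $\rho\in(\lambda_i,\lambda_{i+1})$ and $\rho'$ be the Rayleigh quotients of two consecutive iterates. The Chebyshev estimate
$$\Delta_{i,i+1}(\rho')\le T^{-2}\Delta_{i,i+1}(\rho),\qquad T=T_{k-1}(1+2\gamma),\quad\gamma=\frac{\lambda_i^{-1}-\lambda_{i+1}^{-1}}{\lambda_{i+1}^{-1}-\lambda_m^{-1}},\tag{1.2}$$
is due to Knyazev [6, 7] for $i=1$ and to Neymeyr and Zhou [11] for general $i$.

Zhou and Neymeyr [14, Theorem 3.8] replaced $T$ by a constant $\Lambda\ge T$ defined through interpolation at $k$ eigenvalues. They proved this for $i=1$ and for $k=3$. Their remaining cases require additional assumptions on the iterate and on an auxiliary Ritz value. The constant $\Lambda$ is optimal for $\rho\to\lambda_i$. At other levels $\rho$, the worst case is only sampled numerically in [14, Figures 3.2 and 4.4].

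We prove three improvements. They concern $i\le m-k$, since otherwise $\rho'\le\lambda_i$ always holds.

1. For every $k\ge2$ and every $\rho\in(\lambda_i,\lambda_{i+1})$, the largest possible $\rho'$ is the root of a monotone scalar equation. We give vectors that attain it (Theorem 3.1).

2. If $\rho'>\lambda_i$, then
$$\frac{T+1}{2}\sqrt{\frac{\Delta_{i,i+1}(\rho')}{\Delta_{i,i+1}(\rho)}}+\frac{T-1}{2}\sqrt{\frac{\Delta_{i,m}(\rho')}{\Delta_{i,m}(\rho)}}\le1 .\tag{1.3}$$
The second square root exceeds the first, so (1.3) is strictly stronger than (1.2). For $T>3$ it bounds $\Delta_{i,i+1}(\rho')$ independently of $\rho$. In contrast, (1.2) and the bounds of [14] tend to infinity for $\rho\to\lambda_{i+1}$ (Theorem 3.5).

3. From every such level there starts an iteration whose convergence factors tend to $\Lambda^{-2}$. It never gets ahead of the a priori bound by more than an explicit number of steps (Theorem 3.7).

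### 1.2. Relation to earlier analyses

Sharp estimates for $k=2$ are derived in [8, 10]. For $k=2$ and $i=1$, Knyazev [6, Section 1.3] states multi-step sharpness in the limit of initial vectors tending to the eigenvector. He remarks that level-dependent refinements lead to cumbersome expressions.

Bondarenko and Zhuk [2] obtain unimprovable estimates for the $s$-step steepest descent method for an extreme eigenvalue. I know that paper only from its abstract and cannot exclude an overlap with the case $i=1$ of Sections 3.1 and 3.3. Chebyshev-type estimates for restarted block iterations can be found in [13].

Several tools are borrowed. Sums of absolute values of Lagrange polynomials describe the worst case of Krylov methods for linear systems; see Greenbaum [5] and Liesen and Tichý [9]. The role of $(k+1)$-dimensional invariant subspaces for (1.1), and the use of the Cauchy–Schwarz inequality in them, come from [14]. Lemma 2.1 is the classical exchange argument of Chebyshev approximation [1]. Lemma 3.4 modifies the Bernstein–Szegő construction [1, 12] by a term that cancels a pole. Lemma 3.6 is an eigenvalue counterpart of Forsythe's monotonicity theorem for restarted conjugate gradients [4]; see [3] for the present state of that theory.

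### 1.3. Overview of the paper

Section 2 collects arguments on interpolation and on small invariant subspaces. Sections 3.1–3.3 prove the three improvements for a standard eigenvalue problem, and Section 3.4 translates them to $(A,M)$. Section 4 evaluates the bounds for two examples from [14].

## 2. Auxiliary arguments on interpolation and Krylov subspaces

As in [11, 14], we substitute $y=A^{1/2}x$ and $H=A^{-1/2}MA^{-1/2}$. The distinct eigenvalues of $H$ are $\mu_j=1/\lambda_j$, so $\mu_1>\dots>\mu_m$. Its Rayleigh quotient is $\mu(y)=1/\rho(x)$. A step of (1.1) maps $y$ to a maximizer $y'$ of $\mu(\cdot)$ in $\{p(H)y:\ p\in\mathcal P\}$, where $\mathcal P$ denotes the real polynomials of degree at most $k-1$.

Suppose $\mu(y)>\mu_{i+1}$. If $i>m-k$, the polynomial $\prod_{j>i}(t-\mu_j)\in\mathcal P$ shows that $\mu(y')\ge\mu_i$. **From now on we fix $i\le m-k$.**

For $\theta\in(\mu_{i+1},\mu_i]$ and $j>i$ define
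$$D_j(\theta)=\frac{\mu_i-\theta}{\theta-\mu_j},\qquad D=D_{i+1},\qquad e_j=\frac{\mu_{i+1}-\mu_j}{\mu_i-\mu_j}.$$
Each $D_j$ is strictly decreasing. We have $0=e_{i+1}<\dots<e_m<1$ and
$$D_j=\frac{(1-e_j)D}{1+e_jD}.\tag{2.1}$$
To a pair $\theta\le\theta'$ in $(\mu_{i+1},\mu_i)$ we assign the positive, nonincreasing weight
$$f(t)=\left(\frac{\mu_i-\theta'}{\mu_i-\theta}\cdot\frac{\theta-t}{\theta'-t}\right)^{1/2},\qquad t\le\mu_{i+1}.\tag{2.2}$$
Thus $f(\mu_j)^2=D_j(\theta')/D_j(\theta)$.

The letter $J$ always denotes a $k$-element subset of $\{i+1,\dots,m\}$. Let $l_j^J\in\mathcal P$ be the Lagrange polynomials for the nodes $\mu_j$, $j\in J$. The values $l_j^J(\mu_i)$ alternate in sign, beginning with a positive value for the largest node. Put
$$L_j^J=|l_j^J(\mu_i)|=\prod_{l\in J\setminus\{j\}}\frac{\mu_i-\mu_l}{|\mu_j-\mu_l|}$$
and
$$S_J(\theta,\theta')=\sum_{j\in J}L_j^J\sqrt{\frac{D_j(\theta')}{D_j(\theta)}},\qquad S=\min_JS_J,\qquad \Lambda=\min_J\sum_{j\in J}L^J_j.\tag{2.3}$$
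Since $\sum_jl_j^J(\mu_i)=1$ and both signs occur, $\Lambda>1$.

**Lemma 2.1.** *Fix $\theta\le\theta'$ in $(\mu_{i+1},\mu_i)$. Let $p_J\in\mathcal P$ take the values $\pm f(\mu_j)$, $j\in J$, with alternating signs and a positive value at the largest node.*

*(a) If $p\in\mathcal P$ and $|p(\mu_j)|\le f(\mu_j)$ for all $j>i$, then $p(\mu_i)\le S$.*

*(b) We have $p_J(\mu_i)=S_J$, and $p_J$ is strictly increasing to the right of the largest node.*

*(c) The set $J$ minimizes $S_J$ if and only if $|p_J(\mu_j)|\le f(\mu_j)$ for all $j>i$. If $J$ is the only minimizer, these inequalities are strict for $j\notin J$.*

*(d) Every minimizer contains $i+1$ and $m$.*

*Proof.* Lagrange's formula gives (a) and the identity in (b). All $k-1$ zeros of $p_J$ lie between the extreme nodes, which completes (b). The "if" part of (c) follows from (a) and (b).

Next let $l>i$, $l\notin J$, and $|p_J(\mu_l)|\ge f(\mu_l)$. At some node adjacent to $\mu_l$, the polynomial $p_J$ has the same sign as at $\mu_l$. Replace that node by $\mu_l$. Then $p_J$ also alternates on the new set $J'$, so
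$$S_J=|p_J(\mu_i)|=\sum_{j\in J'}L_j^{J'}|p_J(\mu_j)|\ge S_{J'}.$$
The inequality is strict if $|p_J(\mu_l)|>f(\mu_l)$. This proves the rest of (c).

The quotient $|p_J|/f$ equals 1 at the nodes and is strictly increasing to the right of them. To the left of the nodes, its logarithmic derivative is
$$-\sum_{x:\,p_J(x)=0}\frac1{x-t}+\frac1{2(\theta-t)}-\frac1{2(\theta'-t)}<0,$$
because $t<x<\theta$. Hence $|p_J|>f$ outside the convex hull of the nodes, and (d) follows from (c). ∎

The exchange in this proof also computes a minimizer in finitely many steps. For $\theta'=\theta$ we have $f=1$, so (b) and (d) identify $\Lambda$ with the constant $\min_Jp_J(\mu_i)$ of [14].

We now fix $J$ and unit eigenvectors $u_j$ for $\mu_j$, and write $L_j=L_j^J$. A vector $y=u_i+\sum_{j\in J}\beta_ju_j$ has the Rayleigh quotient $\theta\in(\mu_{i+1},\mu_i)$ if and only if its *weights*
$$z_j=\beta_j^2/D_j(\theta)\quad\text{satisfy}\quad\sum_{j\in J}z_j=1.\tag{2.4}$$

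**Lemma 2.2.** *Let $y$ be such a vector with all $z_j>0$. Then $\theta'=\mu(y')$ is the unique root in $(\theta,\mu_i)$ of*
$$\sum_{j\in J}\frac{L_j^2}{z_j}\,\frac{D_j(\theta')}{D_j(\theta)}=1.\tag{2.5}$$
*After scaling, $y'$ has the same form as $y$. Its weights $z_j'$ at the level $\theta'$ satisfy*
$$z_jz_j'=L_j^2\,D_j(\theta')/D_j(\theta).\tag{2.6}$$
*In particular, $(\theta',z')$ depends continuously on $(\theta,z)$.*

*Proof.* The left side of (2.5) is strictly decreasing in $\theta'$. It is at least $(\sum_jL_j)^2>1$ at $\theta$ and vanishes at $\mu_i$. So there is a unique root $\theta'$, and it depends continuously on the data. For $p\in\mathcal P$, the Cauchy–Schwarz inequality and (2.5) give
$$p(\mu_i)^2=\Big(\sum_{j\in J}l_j^J(\mu_i)p(\mu_j)\Big)^2\le\sum_{j\in J}\frac{\beta_j^2p(\mu_j)^2}{D_j(\theta')}.$$
This is equivalent to $(p(H)y,(H-\theta'I)p(H)y)\le0$. Equality holds exactly for the multiples of the polynomial with
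$$p(\mu_j)=l_j^J(\mu_i)D_j(\theta')/\beta_j^2,\qquad j\in J.$$
By (2.5), this polynomial has $p(\mu_i)=1$. Hence $\theta'$ is the largest Ritz value, and $y'$ has the coefficients $\beta_j'=l_j^J(\mu_i)D_j(\theta')/\beta_j$. This yields (2.6). ∎

## 3. Exact Ritz value estimates

### 3.1. The worst case on a level set

For $\theta\in(\mu_{i+1},\mu_i)$, the function $S(\theta,\cdot)$ decreases continuously and strictly from $\Lambda>1$ to $0$ on $[\theta,\mu_i]$. Therefore
$$S\big(\theta,\Phi(\theta)\big)=1\tag{3.1}$$
defines a unique number $\Phi(\theta)\in(\theta,\mu_i)$.

**Theorem 3.1.** *Let $k\ge2$, $i\le m-k$, and $\theta\in(\mu_{i+1},\mu_i)$. Then*
$$\min_{\mu(y)=\theta}\mu(y')=\min_{\mu(y)\ge\theta}\mu(y')=\Phi(\theta).$$
*Let $J$ minimize $S_J(\theta,\Phi(\theta))$. The minimum is attained by $y=w_i+\sum_{j\in J}w_j$ whenever the $w_j$ are eigenvectors for $\mu_j$ with*
$$\|w_j\|^2=L_j^J\sqrt{D_j(\theta)D_j(\Phi(\theta))}\;\|w_i\|^2,\qquad j\in J.\tag{3.2}$$
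*If the minimizing set $J$ is unique, no other vector with $\mu(y)=\theta$ attains it.*

*Proof.* Put $\theta'=\Phi(\theta)$, $p=p_J$, and $\alpha=(\mu_i-\theta')/(\mu_i-\theta)$. The proof has three steps.

(i) *The bound.* We claim that
$$G(t)=(t-\theta')p(t)^2-\alpha(t-\theta)$$
is nonnegative on the spectrum. For $j>i$, Lemma 2.1(c) gives
$$G(\mu_j)=(\theta'-\mu_j)\big(f(\mu_j)^2-p(\mu_j)^2\big)\ge0.$$
On $[\mu_i,\infty)$, the function $p^2$ increases strictly from $p(\mu_i)^2=S_J^2=1$, while $\alpha(t-\theta)/(t-\theta')$ decreases from 1. Thus $G(\mu_i)=0$ and $G(\mu_j)>0$ for $j<i$. Consequently
$$\big(p(H)y,(H-\theta'I)p(H)y\big)\ge\alpha\,\big(y,(H-\theta I)y\big)\qquad\text{for all }y.\tag{3.3}$$

If $\mu(y)\ge\theta$, then $y$ has a nonzero component for some eigenvalue $\mu_j\ge\mu_i$. There $p(\mu_j)\ge1$, so $p(H)y\ne0$. By (3.3), $\mu(y')\ge\mu(p(H)y)\ge\theta'$.

(ii) *Attainment.* The numbers $z_j=L_j^Jf(\mu_j)$ sum to 1 by (3.1). By (2.4), the vector (3.2) has the Rayleigh quotient $\theta$ and these weights. For them, the left side of (2.5) equals $S_J(\theta,\theta')=1$. Lemma 2.2 gives $\mu(y')=\theta'$.

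(iii) *Uniqueness.* Let $\mu(y)=\theta$ and $\mu(y')=\theta'$, and let $y=\sum_jw_j$ be the eigenspace expansion. Then
$$\sum_jG(\mu_j)\|w_j\|^2=\big(p(H)y,(H-\theta'I)p(H)y\big)\le0.$$
If $J$ is the only minimizer, (i) and Lemma 2.1(c) force $w_j=0$ for $j\notin J\cup\{i\}$. We have $w_i\neq0$ since $\theta>\mu_{i+1}$. No $w_j$ with $j\in J$ vanishes, since otherwise $w_i$ would belong to the Krylov subspace.

Lemma 2.2 now gives $\sum_j\sqrt{z_jz_j'}=S_J=1$. As $z$ and $z'$ both sum to 1, this implies $z=z'$. Then (2.6) yields (3.2). ∎

In particular, every step with $\mu_{i+1}<\mu(y)\le\mu(y')<\mu_i$ satisfies
$$S\big(\mu(y),\mu(y')\big)\le1.\tag{3.4}$$

The first consequence removes the additional assumptions of [14, Lemma 3.3]. It also shows that the constant-factor bound is attained at no level.

**Corollary 3.2.** *The worst-case factor $r(\theta)=D(\Phi(\theta))/D(\theta)$ is strictly increasing on $(\mu_{i+1},\mu_i)$ and tends to $\Lambda^{-2}$ as $\theta\to\mu_i$. Hence every $y$ with $\mu(y)\in(\mu_{i+1},\mu_i)$ satisfies*
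$$\frac{\mu_i-\mu(y')}{\mu(y')-\mu_{i+1}}<\Lambda^{-2}\,\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}.$$

*Proof.* With $\delta=D(\theta)$, formula (2.1) turns (3.1) into
$$\min_J\sum_{j\in J}L_j^J\left(\frac{r(1+e_j\delta)}{1+e_jr\delta}\right)^{1/2}=1.\tag{3.5}$$
The left side is continuous and strictly increasing in $r$. For $0<r<1$ it is also strictly increasing in $\delta$, because each $J$ contains an index with $e_j>0$. At $\delta=0$ it equals $\Lambda\sqrt r$. Since $\delta$ decreases to 0 as $\theta$ increases to $\mu_i$, the assertions follow. ∎

The polynomial in (3.3) does not depend on $y$, so the result extends to block iterations.

**Corollary 3.3.** *Let $\theta_1\ge\dots\ge\theta_s$ be the Ritz values of $H$ in an $s$-dimensional subspace $\mathcal Y$. Let $\theta'_1\ge\theta_2'\ge\cdots$ be those in $\mathcal Y+H\mathcal Y+\dots+H^{k-1}\mathcal Y$. If $\theta_a\in(\mu_{i+1},\mu_i)$, then $\theta_a'\ge\Phi(\theta_a)$. For $a=s$, equality is attained by some $s$-dimensional subspace with the same $\theta_s$.*

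*Proof.* On the span of the first $a$ Ritz vectors we have $\mu(\cdot)\ge\theta_a$. By step (i) above, $p(H)$ maps this span injectively to a subspace on which $\mu(\cdot)\ge\Phi(\theta_a)$. The Courant–Fischer principle gives the bound.

If $\theta_s>\mu_{i+1}$, the eigenvalues $\mu_1,\dots,\mu_i$ have total multiplicity at least $s$. Take the vector (3.2) for $\theta=\theta_s$, and add $s-1$ orthonormal eigenvectors for these eigenvalues that are orthogonal to $w_i$. Their span attains equality. ∎

### 3.2. Explicit estimates with three eigenvalues

We next remove the minimization over $J$ and the dependence on the interior eigenvalues. Let $\nu\le\mu_m$ be any lower bound of the spectrum, and set
$$\gamma=\frac{\mu_i-\mu_{i+1}}{\mu_{i+1}-\nu},\qquad T=T_{k-1}(1+2\gamma).$$
For $\theta<\theta'$ in $(\mu_{i+1},\mu_i)$, define $0<\eta<h<1$ and $X>1$ by
$$\frac{D(\theta)}{1+\gamma}=\frac{4h}{(1-h)^2},\qquad\frac{D(\theta')}{1+\gamma}=\frac{4\eta}{(1-\eta)^2},\qquad X=\sqrt{h/\eta}.\tag{3.6}$$

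**Lemma 3.4.** *(a) There is $p\in\mathcal P$ with $|p|\le f$ on $[\nu,\mu_{i+1}]$ and*
$$p(\mu_i)\ge\frac{T+1}2f(\mu_{i+1})+\frac{T-1}2f(\nu)=\frac{T(1-h\eta)-(h-\eta)}{X(1-\eta^2)}.\tag{3.7}$$

*(b) If $T\ge3$ and $X=T+h$, there are nodes $\mu_{i+1}=t_1>\dots>t_k=\nu$ whose Lagrange polynomials satisfy $\sum_a|l_a(\mu_i)|f(t_a)<1$.*

*Proof.* (i) *A change of variables.* An affine substitution gives $[\nu,\mu_{i+1}]=[-1,1]$ and $\mu_i=1+2\gamma=(c+c^{-1})/2$ with $0<c<1$. Write
$$t=\frac{\omega+\omega^{-1}}2,\qquad\omega=\frac{\zeta+c}{1+c\zeta}.$$
The unit circle in $\zeta$ is mapped onto $[-1,1]$. The points $\zeta=1,-1,0$ correspond to $t=1,-1,\mu_i$. Substitution shows that
$$\frac{\mu_i-t}{t-1}=\frac{4(1+\gamma)\zeta}{(1-\zeta)^2},\qquad\frac1{\mu_i-t}=\frac{2c\,\big(1+c^2+c(\zeta+\zeta^{-1})\big)}{(1-c^2)^2}.$$
By the first identity, $\zeta=h$ and $\zeta=\eta$ correspond to $\theta$ and $\theta'$. By the second,
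$$f(t)^2=\frac{(\mu_i-\theta)^{-1}-(\mu_i-t)^{-1}}{(\mu_i-\theta')^{-1}-(\mu_i-t)^{-1}}=\frac{h+h^{-1}-\zeta-\zeta^{-1}}{\eta+\eta^{-1}-\zeta-\zeta^{-1}}=\frac{F(\zeta)F(1/\zeta)}{X^2},$$
where $F(\zeta)=(1-h\zeta)/(1-\eta\zeta)$. On the unit circle we therefore have $|F|=Xf$ and $F(1)\le|F|\le F(-1)$. Inserting $F(\pm1)$ gives the equality in (3.7).

(ii) *The polynomial.* Let $B(\zeta)=\omega^{k-1}$, $q=B(0)=c^{k-1}$, and $b=B(\eta)$. Then $T=(q+q^{-1})/2$. The function $B$ increases on $[0,1]$ and maps the unit disk into itself. The Schwarz–Pick lemma gives
$$q\le b\le b_*:=\frac{q+\eta}{1+q\eta}.\tag{3.8}$$
Define
$$P=\frac12\left(\frac{F(\zeta)}{B(\zeta)}+B(\zeta)F(1/\zeta)\right)-\frac b{2F(\eta)}\Big(F(\zeta)F(1/\zeta)-F(1)F(-1)\Big).$$
This rational function is invariant under $\zeta\mapsto1/\zeta$, that is, under $\omega\mapsto1/\omega$. The simple pole of $F(1/\zeta)$ at $\eta$ cancels, because its coefficient $\frac12B(\zeta)-bF(\zeta)/(2F(\eta))$ vanishes there. By symmetry there is no pole at $1/\eta$.

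The only remaining poles are at $\omega=0,\infty$, and their order is at most $k-1$. Hence $P$ is a real symmetric Laurent polynomial in $\omega$. As a function of $t$, it belongs to $\mathcal P$.

(iii) *Its size.* Put
$$d=\frac{F(-1)-F(1)}{2F(\eta)}=\frac{h-\eta}{1-h\eta}\in(0,h).$$
For $0<x_1\le x\le x_2$ one has $|x^2-x_1x_2|\le x(x_2-x_1)$. With $x=|F|$, this gives
$$|P-\operatorname{Re}(F/B)|\le bd\,|F|\qquad\text{for }|\zeta|=1.\tag{3.9}$$
Evaluation at $\zeta=0$, where $F(1/\zeta)=h/\eta$, gives
$$P(\mu_i)=V(b):=\frac12\left(\frac1q+\frac{qh}\eta-\frac{bd(1+h\eta)}\eta\right).\tag{3.10}$$

(iv) *Proof of (a).* By (3.9), the polynomial $p=P/(X(1+bd))$ satisfies $|p|\le f$ on $[-1,1]$. The quotient $V(b)/(1+bd)$ is decreasing for $b\ge0$. By (3.8) it is therefore at least its value at $b_*$. Expanding the products shows that
$$1+b_*d=\frac{(1+qh)(1-\eta^2)}{(1+q\eta)(1-h\eta)},\qquad V(b_*)=\frac{(1+qh)\big(T(1-h\eta)-(h-\eta)\big)}{(1+q\eta)(1-h\eta)}.$$
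This proves (3.7).

(v) *Proof of (b).* Along the upper half of the unit circle, the argument of $B$ increases from $0$ to $(k-1)\pi$. The argument of $F$ starts and ends at $0$, since its numerator and denominator have positive real parts. So there are $k$ successive points, the first being $1$ and the last $-1$, at which $F/B=(-1)^{a-1}|F|$, $a=1,\dots,k$.

At their images $t_a$, (3.9) gives $(-1)^{a-1}P(t_a)\ge(1-bd)Xf(t_a)$. Lagrange's formula yields
$$X(1-bd)\sum_a|l_a(\mu_i)|f(t_a)\le P(\mu_i)\le T.$$
The last inequality follows from (3.10), $b\ge q$, and $d(1+h\eta)\ge h-\eta$.

If $T\ge3$, then $q<1/5$. For $X=T+h$ we obtain
$$Xb\le X(q+\eta)\le(T+1)q+\frac h{T+h}\le\frac{(1+q)^2}2+\frac14<1.$$
Hence $X(1-bd)>X-h=T$, which proves (b). ∎

**Theorem 3.5.** *Let $\theta=\mu(y)\in(\mu_{i+1},\mu_i)$ and $\theta'=\mu(y')<\mu_i$. Put*
$$\xi=\tfrac12\Big(\sqrt{1+D(\theta)/(1+\gamma)}-1\Big).$$

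*(a) For every $k\ge2$,*
$$\frac{T+1}2\sqrt{\frac{D(\theta')}{D(\theta)}}+\frac{T-1}2\sqrt{\frac{(\mu_i-\theta')(\theta-\nu)}{(\mu_i-\theta)(\theta'-\nu)}}\le1.\tag{3.11}$$
*For $k=2$ and $\nu=\mu_m$, equality is attained at every level $\theta$.*

*(b) If $T>3$, then*
$$D(\theta')\le\frac{D(\theta)}{\big(T+(T-3)\xi\big)^2}<\frac{4(1+\gamma)}{(T-3)^2}.\tag{3.12}$$

*(c) Let $\mu_i$, $\mu_{i+1}$, $\nu=\mu_m$, $k$, and $\theta$ be given with $T>3$. There are $k-2$ numbers in $(\mu_m,\mu_{i+1})$ such that, if they are eigenvalues of $H$,*
$$D(\Phi(\theta))>\frac{D(\theta)}{\big(T+(T+1)\xi\big)^2}.$$
*Thus no estimate using only these data can improve the first bound in (3.12) by more than the factor $((T+1)/(T-3))^2$.*

*Proof.* Lemma 2.1(a) and (3.4) give $p(\mu_i)\le1$ for the polynomial of Lemma 3.4(a). This proves (3.11). For $k=2$ and $\nu=\mu_m$, the minimizer is $J=\{i+1,m\}$, with $L^J_{i+1}=1+\gamma=(T+1)/2$ and $L^J_m=\gamma=(T-1)/2$. Equality in (3.11) is then equation (3.1).

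For (b), insert $h=X^2\eta$ into (3.7). The inequality $p(\mu_i)\le1$ implies
$$T(1-X^2\eta^2)\le(X-\eta)(1+X\eta).$$
Since $X\eta=h/X<1$, it follows that
$$T\le\frac{X-\eta}{1-X\eta}=X+\frac{h(X^2-1)}{X(X-h)}\le X+h+\frac hX.$$
Hence $X-h/X\ge T-3h$. By (3.6) we have $\xi=h/(1-h)$ and
$$\sqrt{\frac{D(\theta)}{D(\theta')}}=\frac{X-h/X}{1-h}.\tag{3.13}$$
The right side is at least $(T-3h)/(1-h)=T+(T-3)\xi$. This proves the first inequality in (3.12). The second follows from $D(\theta)=4(1+\gamma)\xi(1+\xi)$.

For (c), choose the level $\tilde\theta$ that corresponds to $\eta=h/(T+h)^2$ in (3.6), and take the nodes of Lemma 3.4(b). If they are eigenvalues, then $S(\theta,\tilde\theta)<1$, so $\Phi(\theta)<\tilde\theta$. By (3.13),
$$\sqrt{D(\theta)/D(\tilde\theta)}<(T+h)/(1-h)=T+(T+1)\xi.\qquad∎$$

The number 3 in (b) cannot be lowered uniformly in $k$. For $k=2$, $\nu=\mu_m$, and $T<3$, equation (3.5) gives $r(\theta)\to((1-\gamma)/(1+\gamma))^2>0$ as $\theta\to\mu_{i+1}$. Then $D(\Phi(\theta))$ is unbounded. This agrees with the stagnation example of Knyazev and Skorokhodov described in [6, Section 1.3].

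### 3.3. Sharpness over arbitrarily many restarts

For a sequence of iterates $y^{(\ell)}$, write $\theta_\ell=\mu(y^{(\ell)})$ and $\delta_\ell=D(\theta_\ell)$. Let $\theta_0\in(\mu_{i+1},\mu_i)$. Theorem 3.1 gives $\theta_\ell\ge\Phi^{\ell}(\theta_0)$, where $\Phi^\ell$ is the $\ell$-fold composition. Corollary 3.2 gives
$$\delta_\ell\le\Lambda^{-2\ell}\delta_0\qquad\text{as long as }\theta_\ell<\mu_i.\tag{3.14}$$

The successor of a worst-case vector need not be a worst-case vector, so the sharpness of (3.14) requires a separate argument. We use the following elementary fact. For $v_0,v_1,v_2>0$ and $e\ge0$,
$$v_1^2\le v_0v_2\quad\Longrightarrow\quad(v_1+e)^2\le(v_0+e)(v_2+e),\tag{3.15}$$
and strict inequality is preserved. Indeed, the hypothesis implies $2v_1\le v_0+v_2$.

**Lemma 3.6.** *Let $y^{(0)}$ be orthogonal to the eigenspaces for $\mu_1,\dots,\mu_{i-1}$, which is no restriction for $i=1$. Suppose $\theta_0>\mu_{i+1}$ and $\theta_1<\mu_i$. Then $\theta_\ell<\mu_i$ and $\delta_{\ell+1}^2\le\delta_\ell\delta_{\ell+2}$ for all $\ell$.*

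*Proof.* By induction it suffices to consider the first three iterates. Scale them as $y^{(\ell)}=u_i+\sum_{j>i}\beta_j^{(\ell)}u_j$ with fixed unit eigenvectors $u_j$. Write $y^{(2)}=p(H)y^{(1)}$ with $p\in\mathcal P$.

The residual $(H-\theta_1I)y^{(1)}$ is orthogonal to $p(H)y^{(0)}$. Hence $(y^{(0)},(H-\theta_1I)y^{(2)})=0$, that is,
$$\sum_{j>i}\beta_j^{(0)}\beta_j^{(2)}/D_j(\theta_1)=1.$$
In particular $y^{(2)}\ne u_i$, so $\theta_2<\mu_i$.

Suppose $\delta_1^2>\delta_0\delta_2$. By (2.1) and (3.15) with $v_\ell=1/\delta_\ell$, we get $D_j(\theta_1)^2>D_j(\theta_0)D_j(\theta_2)$ for all $j>i$. Therefore
$$1<\sum_{j>i}\frac{|\beta_j^{(0)}|}{\sqrt{D_j(\theta_0)}}\,\frac{|\beta_j^{(2)}|}{\sqrt{D_j(\theta_2)}}.$$
This contradicts the Cauchy–Schwarz inequality, because $\sum_j(\beta_j^{(\ell)})^2/D_j(\theta_\ell)=1$ as in (2.4). ∎

**Theorem 3.7.** *For every $\theta_0\in(\mu_{i+1},\mu_i)$ there is $y^{(0)}$ with $\mu(y^{(0)})=\theta_0$ whose iterates satisfy $\theta_\ell<\mu_i$ and*
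$$\frac{D_{i+1}(\theta_{\ell+1})}{D_{i+1}(\theta_\ell)}<\Lambda^{-2}\le\frac{D_m(\theta_{\ell+1})}{D_m(\theta_\ell)}\qquad\text{for all }\ell\ge0.\tag{3.16}$$
*Both quotients tend to $\Lambda^{-2}$. Moreover, for all $\ell\ge0$,*
$$\Lambda^{-2(\ell+\kappa)}\delta_0\le\delta_\ell\le\Lambda^{-2\ell}\delta_0,\qquad\kappa=\min\Big\{\tfrac12\delta_0,\ \tfrac94\ln(1+\delta_0)\Big\}.\tag{3.17}$$

*Proof.* Choose $J$ with $\sum_{j\in J}L_j=\Lambda$. By Lemma 2.1(d), it contains $i+1$ and $m$.

(i) *The initial vector.* Each positive vector $z=(z_j)_{j\in J}$ with sum 1 defines an initial vector at the level $\theta_0$ by (2.4). Lemma 2.2 gives $\delta_\ell>0$ and weights $z^{(\ell)}$, all continuous in $z$. Put
$$r_\ell=\frac{\delta_{\ell+1}}{\delta_\ell},\qquad g_j^{(\ell)}=\frac{1+e_j\delta_\ell}{1+e_j\delta_{\ell+1}}\in[1,1/r_\ell].$$
By (2.1) and (2.6),
$$z_j^{(\ell)}z_j^{(\ell+1)}=L_j^2\,\frac{D_j(\theta_{\ell+1})}{D_j(\theta_\ell)}=L_j^2\,r_\ell\,g_j^{(\ell)}.\tag{3.18}$$
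Lemma 3.6 and (3.15) show that $g_j^{(\ell)}$ is nonincreasing in $\ell$. By (3.14) it tends to 1, uniformly in $z$. Thus
$$\Gamma_j^{(\ell)}=\exp\sum_{a\ge0}(-1)^a\ln g_j^{(\ell+a)},\qquad N_\ell=\sum_{j\in J}L_j\Gamma_j^{(\ell)}$$
are continuous in $z$. The alternating series gives
$$1\le\Gamma_j^{(\ell)}\le g_j^{(\ell)}\le1+\delta_0,\qquad\Gamma_j^{(\ell)}\Gamma_j^{(\ell+1)}=g_j^{(\ell)},\qquad N_\ell\to\Lambda.$$

The continuous map $z\mapsto(L_j\Gamma_j^{(0)}/N_0)_{j\in J}$ therefore sends the nonempty compact convex set
$$\Big\{z:\ \sum_jz_j=1,\quad z_j\ge\frac{L_j}{\Lambda(1+\delta_0)}\Big\}$$
into itself. By Brouwer's theorem it has a fixed point, which we take as $z^{(0)}$.

If $z_j^{(\ell)}=L_j\Gamma_j^{(\ell)}/N_\ell$, then (3.18) gives $z_j^{(\ell+1)}=r_\ell N_\ell L_j\Gamma_j^{(\ell+1)}$. Summation over $j$ and induction yield
$$z_j^{(\ell)}=L_j\Gamma_j^{(\ell)}/N_\ell,\qquad r_\ell N_\ell N_{\ell+1}=1\qquad\text{for all }\ell.\tag{3.19}$$
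Hence both quotients in (3.16) tend to $\Lambda^{-2}$.

(ii) *Proof of (3.16).* The left inequality is Corollary 3.2. For each $\ell$, some $j\in J$ has $z_j^{(\ell+2)}\le z_j^{(\ell)}$. With $v_\ell=1/\delta_\ell$, formula (3.18) turns this into
$$(v_{\ell+1}+e_j)^2\le(v_\ell+e_j)(v_{\ell+2}+e_j).$$
By (3.15), the same holds with $e_m\ge e_j$ in place of $e_j$. So the right quotient in (3.16) is nonincreasing in $\ell$, and hence not smaller than its limit.

(iii) *Proof of (3.17).* Put $E_\ell=\ln(\Lambda^{-2\ell}\delta_0/\delta_\ell)$. We must show that $E_\ell\le2\kappa\ln\Lambda$.

Since both summands are at least 1, we have $\Gamma_j^{(\ell)}+\Gamma_j^{(\ell+1)}\le1+g_j^{(\ell)}$. By (3.19),
$$\ln\frac{\Lambda^{-2}}{r_\ell}\le2\ln\frac{N_\ell+N_{\ell+1}}{2\Lambda}\le\frac1\Lambda\sum_{j\in J}L_j\big(g_j^{(\ell)}-1\big).\tag{3.20}$$
The term $j=i+1$ vanishes. The other $L_j$ sum to $\sigma:=\Lambda-L_{i+1}$. Since $L_{i+1}>1$, we have $\sigma<\Lambda-1\le\Lambda\ln\Lambda$. Using $g_j^{(\ell)}-1\le\delta_\ell-\delta_{\ell+1}$ and summing (3.20), we get $E_\ell\le\delta_0\ln\Lambda$. This is the first bound in $\kappa$.

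For the second bound, multiply the right inequalities in (3.16) and use (2.1). This gives $E_\ell\le\ln(1+\delta_0)$, which suffices for $\Lambda\ge5/4$ because $\frac92\ln\frac54>1$.

Let $\Lambda<5/4$. From $\Gamma_{i+1}^{(\ell)}=1$ and $\Gamma_j^{(\ell)}\le1/r_\ell$ we obtain
$$N_\ell\le L_{i+1}+\sigma N_\ell N_{\ell+1}.$$
Since $L_{i+1}+4\sigma<4\Lambda-3<2$, the inequality $N_{\ell+1}\le2$ implies $N_\ell\le L_{i+1}/(1-2\sigma)\le2$. As $N_\ell\to\Lambda<2$, backward induction gives $N_\ell\le2$ for all $\ell$. Hence $g_j^{(\ell)}\le4$, and so $g_j^{(\ell)}-1\le4\ln g_j^{(\ell)}$. Summing (3.20) now gives $E_\ell\le4\ln\Lambda\cdot\ln(1+\delta_0)$, which completes the proof. ∎

By (3.14), $\lceil\ln(1/\tau)/(2\ln\Lambda)\rceil$ steps always suffice to reduce $\delta_0$ by a factor $\tau\in(0,1)$. By (3.17), this count exceeds the true worst-case count by at most $\lceil\kappa\rceil$. For $\delta_0\le2$ it is therefore exact up to one step, for every spectrum, every $k\le m-i$, and every tolerance.

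### 3.4. Estimates for the generalized eigenvalue problem

The substitution of Section 2 gives $D_j(1/\rho)=(\lambda_j/\lambda_i)\Delta_{i,j}(\rho)$. Our results thus take the following form, which strengthens [14, Theorem 3.8].

**Theorem 3.8.** *Consider (1.1) with $k\ge2$. Let $\rho\in(\lambda_i,\lambda_{i+1})$ and $\rho'$ be the Rayleigh quotients of two consecutive iterates. If $i>m-k$, then $\rho'\le\lambda_i$. For $i\le m-k$, form $L_j^J$ and $\Lambda$ from $\mu_j=1/\lambda_j$.*

*(i) The maximum of $\rho'$ over all iterates with the Rayleigh quotient $\rho$ is the unique root $\rho_*\in(\lambda_i,\rho)$ of*
$$\min_J\sum_{j\in J}L_j^J\sqrt{\frac{\Delta_{i,j}(\rho_*)}{\Delta_{i,j}(\rho)}}=1.$$
*The factor $\Delta_{i,i+1}(\rho_*)/\Delta_{i,i+1}(\rho)$ is strictly decreasing in $\rho$ and tends to $\Lambda^{-2}$ for $\rho\to\lambda_i$.*

*(ii) If $\rho'>\lambda_i$, then (1.3) holds. If $\widehat T=T_{k-1}(2\lambda_{i+1}/\lambda_i-1)>3$, then, independently of $\lambda_m$,*
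$$\Delta_{i,i+1}(\rho')\le\frac{\Delta_{i,i+1}(\rho)}{\Big(\widehat T+\frac{\widehat T-3}2\big(\sqrt{1+\Delta_{i,i+1}(\rho)}-1\big)\Big)^2}<\frac4{(\widehat T-3)^2}.\tag{3.21}$$

*(iii) Define $\kappa$ by (3.17) with $\delta_0=(\lambda_{i+1}/\lambda_i)\Delta_{i,i+1}(\rho)$. Then, for all $\ell\ge0$,*
$$\Lambda^{-2(\ell+\kappa)}\le\sup_{\rho(x^{(0)})=\rho}\frac{\Delta_{i,i+1}(\rho(x^{(\ell)}))}{\Delta_{i,i+1}(\rho)}\le\Lambda^{-2\ell}.$$
*A single initial vector satisfies the lower bound for all $\ell$.*

*Proof.* Part (i) restates Theorem 3.1 and Corollary 3.2. Part (ii) is Theorem 3.5(a) with $\nu=\mu_m$ and Theorem 3.5(b) with $\nu=0$. The first inequality in (3.21) is trivial if $\rho'\le\lambda_i$. Part (iii) follows from (3.14) and Theorem 3.7. ∎

## 4. Numerical illustration

The following numbers are evaluations of the formulas above for data reported in [14].

**Example I.** Let $H=\operatorname{diag}(10,9,8,7,6.5,3,2,1)$, $k=3$, and $i=1$. By Lemma 2.1(d), five node sets have to be compared. In both limits $\theta\to10$ and $\theta\to9$, the decisive set is $\{9,6.5,1\}$, with the coefficients $63/40$, $36/55$, and $7/88$. Thus $\Lambda=127/55$, and the factor from [14] is $\Lambda^{-2}\approx0.188$.

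For $\theta\to9$, equation (3.5) becomes
$$\tfrac{63}{40}\sqrt r+\tfrac{36}{55}+\tfrac7{88}=1.$$
The exact worst-case factor therefore increases across the interval from $(13/77)^2\approx0.0285$ to $\Lambda^{-2}$.

**Example II.** The finite element problem in [14, Experiment II] has $\lambda_1\approx5.598534$, $\lambda_2\approx8.727609$, and $\rho(x^{(0)})=8.294$. Hence $\Delta_{1,2}(\rho)\approx6.216$. The table lists bounds for $\Delta_{1,2}(\rho(x^{(1)}))$ that do not use $\lambda_m$.

| $k$ | $\widehat T$ | Chebyshev bound $\widehat T^{-2}\Delta_{1,2}(\rho)$ | First bound in (3.21) | Quotient |
|---|---|---|---|---|
| 3 | 7.970 | $9.79\cdot10^{-2}$ | $4.20\cdot10^{-2}$ | 2.33 |
| 4 | 31.64 | $6.21\cdot10^{-3}$ | $2.00\cdot10^{-3}$ | 3.11 |
| 5 | 126.1 | $3.91\cdot10^{-4}$ | $1.18\cdot10^{-4}$ | 3.32 |

For comparison, the Chebyshev bound exceeds the best constant-factor bound by only 1.43% for $k=3$ and 2.41% for $k=4$ [14, Tables 4.2 and 4.3]. In this first step, the level of the iterate matters far more than the positions of the interior eigenvalues.

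## 5. Conclusion

Equation (3.1) settles the one-step worst case of the restarted Krylov subspace iteration when the spectrum and the current Rayleigh quotient are given. It also leads to a closed-form improvement of the Chebyshev estimate that needs no further spectral data. For several steps we have determined the worst-case rate from every level, and the worst-case number of steps up to $\lceil\kappa\rceil$. The exact worst-case Ritz value after a fixed number $\ell\ge2$ of steps is not determined here, and inexact preconditioning is not covered.
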